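# Soft Mellowmax Can Destabilize Q-Learning: Tight Bounds on the Policy Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft Mellowmax (SM2) is a smooth substitute for the max operator, with parameters $\alpha$ and $\omega$. Its limiting action values lie within $O(1/(1-\gamma))$ of the optimal ones, even when its Bellman operator is not a contraction. We show that this guarantee cannot be extended to the learned policy. For $n$ actions, $\gamma$ close to 1 and $\alpha/(\alpha+\omega)\ge100(1-\gamma)$, the worst-case limiting loss of the greedy policy in tabular SM2 iteration with learning rate $\eta$ is

$$\Theta\left(\frac{\log n}{(\alpha+\omega)(1-\gamma)^{3/2}\sqrt{1-\eta\gamma}}\right),$$

with absolute constants. The updates are exact. From almost every initial table they oscillate forever, and every sufficiently late greedy policy has this loss on a constant fraction of the states. The case $\eta=0$ also holds almost surely for Q-learning with uniform sampling, noisy rewards and polynomially decaying rates. Furthermore, among smooth, Lipschitz, shift-equivariant approximations of max, only the non-expansions give exact iteration a worst-case policy loss that is at most linear in the horizon.

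## 1 Introduction

Value-based reinforcement learning estimates action values in order to act greedily on them. The max operator in its updates is not differentiable and tends to overestimate, so it is often replaced by a soft operator. If the replacement is a non-expansion, tabular learning still converges (Littman and Szepesvári 1996). Mellowmax has this property. The Boltzmann softmax does not: Asadi and Littman (2017) exhibit multiple fixed points for it, and observe unstable SARSA runs.

Several later works do without the non-expansion property and bound the distance of the iterates from $Q^*$ instead. Song, Parr, and Carin (2019) do so for Boltzmann Q-iteration, and Lee and Na (arXiv:2404.14442) for sampled Boltzmann Q-learning. Gan, Zhang, and Tan (2021) introduce SM2. Their contraction theorem allows only exponentially small positive $\alpha$, but their performance bound holds for all $\alpha\ge0$ and improves on their bound for Mellowmax at the same $\omega$. Their experiments use values such as $\alpha=10$, $\omega=5$. This suggests that giving up contraction costs nothing.

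These bounds concern values, however. The standard conversion to a policy guarantee loses another factor $1/(1-\gamma)$ (Singh and Yee 1994). Scherrer (2012) shows that the factor is necessary in approximate value iteration when an adversary chooses the errors. That example does not apply to SM2, whose error is a fixed function of the current table. Multiple fixed points do not settle the question either, since the extra factor is absent at every fixed point.

In this paper we determine the worst-case policy loss of SM2 for $\gamma$ near 1. Once $\alpha/(\alpha+\omega)\ge100(1-\gamma)$, the horizon exponent is $2$ for Q-iteration and $3/2$ for every fixed limiting learning rate below one, including zero. For Mellowmax it is at most $1$. We construct a single MDP on which the operator's own bias sustains a travelling wave, and we prove that generic runs remain bad at all large times. The result includes the Boltzmann operator.

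As a second contribution, we show that a different smooth operator cannot avoid the problem. In the class defined in Section 2, every operator that fails to be a non-expansion has the same exponents under exact updates, with the loss attained infinitely often.

Several ingredients come from earlier work. Our stay-or-exit states are those of Scherrer (2012). A recent paper on average-reward Q-learning (arXiv:2612.38720) attaches such a state to a cycle whose length is the square root of the running time, obtaining a lower bound at one prescribed time. Our cycle is a negative feedback loop of the kind studied by Mallet-Paret and Smith (1990), and we analyze it with an indefinite quadratic form, in the manner of Smith (1980). The matching upper bound adapts known estimates for the Krasnosel'skii–Mann iteration (Cominetti, Soto, and Vaisman 2014; Bravo, Cominetti, and Pavez-Signé 2019). The lower bounds are our contribution.

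Section 2 gives the background, Section 3 treats SM2, and Section 4 treats general operators. Section 5 concludes. The proofs are in the Appendix.

## 2 Background

Consider a finite MDP $\langle\mathcal S,\mathcal A,P,R,\gamma\rangle$ with $n\ge2$ actions, Bellman operator $\mathcal T$ and optimal values $Q^*,V^*$. We write $\epsilon=1-\gamma$, and $\|\cdot\|$ for the maximum norm.

### 2.1 The Soft Mellowmax operator

A *backup operator with gap* $\xi$ is a Lipschitz, continuously differentiable $F:\mathbb R^n\to\mathbb R$ such that, for all $q$ and $t$,

$$F(q+t\mathbf 1)=F(q)+t,\qquad 0\le\max_a q_a-F(q)\le\xi .$$

Its Bellman operator is $\mathcal T_FQ=R+\gamma PF(Q)$, where $F$ is applied state by state.

For $\alpha,\omega>0$ and $\beta=\alpha+\omega$, SM2 is

$$sm(q)=\frac1\omega\log\frac{\sum_ae^{\beta q_a}}{\sum_ae^{\alpha q_a}}=\frac1\omega\int_\alpha^\beta \mathrm{bz}_\lambda(q)\,d\lambda,\qquad \mathrm{bz}_\lambda(q)=\frac{\sum_aq_ae^{\lambda q_a}}{\sum_ae^{\lambda q_a}}.\tag{1}$$

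Setting $\alpha=0$ gives Mellowmax. For $\omega=0$ we define $sm=\mathrm{bz}_\alpha$, the Boltzmann operator.

Since $\mathrm{bz}_\lambda$ is nondecreasing in $\lambda$, we have $\max\ge sm\ge\beta^{-1}\int_0^\beta\mathrm{bz}_\lambda\,d\lambda\ge\max-(\log n)/\beta$. Next, put $s=\lambda(\max q-q_a)$. The Boltzmann weight $p_a$ is at most $e^{-s}$, and $\partial_a\mathrm{bz}_\lambda=p_a(1+\lambda(q_a-\mathrm{bz}_\lambda))\ge p_a(1-s)$. Hence

$$\partial_a sm\ge-e^{-2},\qquad\text{and}\qquad\partial_a sm>0\ \text{ if }q_a=\max q.\tag{2}$$

The partial derivatives sum to one, so they are bounded. Thus $sm$ is a backup operator with gap $\xi=(\log n)/\beta$.

### 2.2 Updates and policy loss

*Exact iteration* is

$$Q_{k+1}=(1-\eta_k)Q_k+\eta_k\mathcal T_FQ_k,$$

where the schedule satisfies $\eta_k\in(0,1]$, $\sum_k\eta_k=\infty$ and $\eta_k\to\eta\in[0,1]$. The Q-iteration of Gan, Zhang, and Tan is the case $\eta_k=1$.

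*Sampled Q-learning* draws, independently at each step, a uniform pair $(s,a)$, a successor $s'\sim P(\cdot|s,a)$ and a uniform sign $\zeta$. It changes one entry:

$$Q_{k+1}(s,a)=Q_k(s,a)+(k+1)^{-\kappa}\big[R(s,a)+\nu\zeta+\gamma F(Q_k(s',\cdot))-Q_k(s,a)\big].$$

Here $\kappa\in(1/2,1]$, and the noise level $\nu>0$ may be arbitrarily small. For this algorithm we set $\eta=0$.

Let $\pi_k$ be any policy that is greedy for $Q_k$, and define

$$\ell_k=V^*-V^{\pi_k},\qquad \Lambda=\frac1{\sqrt{(1-\gamma)(1-\eta\gamma)}}.$$

## 3 Policy Loss of Soft Mellowmax

We first give a general upper bound and a small example, and then show that SM2 attains the bound.

### 3.1 Upper bound

**Proposition 3.1.** *Let $F$ be a backup operator with gap $\xi$. For exact iteration, and almost surely for sampled Q-learning,*

$$\limsup_{k\to\infty}\|\ell_k\|\le\frac{\gamma\xi}{1-\gamma}(1+\Lambda).$$

*If $Q_k$ converges, as it does when $\mathcal T_F$ is a contraction, the factor $1+\Lambda$ can be omitted.*

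The next example uses the values of $\alpha,\omega,\gamma$ from the StarCraft experiments of Gan, Zhang, and Tan.

**Example 3.1.** Let $\alpha=10$, $\omega=5$, $\gamma=0.99$, $\eta_k=1$ and $Q_0=0$. The MDP is deterministic, and $\bot$ is absorbing with reward zero.

| State | Action 1: reward, successor | Action 2: reward, successor |
|---|---|---|
| $A$ | $-0.99,\ B$ | $-1,\ \bot$ |
| $B$ | $1,\ A$ | $0,\ \bot$ |
| $C$ | $0,\ A$ | $-0.89,\ C$ |

Then $\ell_k(C)=89$ for every even $k\ge2$ (Appendix A.6). By contrast, Mellowmax with $\omega=5$ has limiting loss below $14$ on every two-action MDP with this discount.

### 3.2 Lower bound

One might expect a small learning rate to remove such oscillations. Our main theorem shows that it does not.

**Theorem 3.1 (Persistent loss).** *There are absolute constants $c>0$ and $\gamma_0<1$ with the following property. Let $n\ge2$, $\alpha>0$, $\omega\ge0$, $\eta\in[0,1]$ and $\gamma\in[\gamma_0,1)$ satisfy*

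$$\frac{\alpha}{\alpha+\omega}\ge100(1-\gamma).\tag{3}$$

*Let $F=sm$, $\xi=(\log n)/(\alpha+\omega)$ and $0<D\le c\xi\Lambda$. There is an MDP with $n$ actions, at most $18/\sqrt{1-\gamma}$ states and rewards in $[-\max\{D,9(\log n)/\alpha\},0]$ on which $Q_k$ does not converge and, for all sufficiently large $k$,*

$$\ell_k(s)=\frac D{1-\gamma}\quad\text{for at least a fraction }c\text{ of the states }s.$$

*This holds in both of the following cases.*

*(I) Exact iteration, for each schedule with limit $\eta$ and Lebesgue-almost every $Q_0$.*

*(II) Sampled Q-learning ($\eta=0$), for every $Q_0$, with probability one.*

Taking $D=c\xi\Lambda$ and using Proposition 3.1 gives the exact order.

**Corollary 3.1.** *For $\gamma\ge\gamma_0$ and under (3), the worst case of $\limsup_k\|\ell_k\|$ for SM2, over $n$-action MDPs and initial tables, is within absolute constant factors of*

$$\frac{\log n}{(\alpha+\omega)(1-\gamma)^{3/2}\sqrt{1-\eta\gamma}}.$$

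*The same is true of $\liminf_k$ of the loss from a uniformly random start state.*

Condition (3) is optimal up to its constant. By the first formula in (1), $sm$ is $(\alpha+\beta)/\omega$-Lipschitz. So $\mathcal T_{sm}$ is a contraction when $\alpha/(\alpha+\omega)\le(1-\gamma)/2$, and the limiting loss is then at most $\gamma\xi/(1-\gamma)$.

The theorem does not rely on large rewards. If $\alpha\ge9\log n$, rewards in $[-1,0]$ give the loss $\min\{1,c\xi\Lambda\}/(1-\gamma)$. We have not optimized the constants: the proof gives $c=5\cdot10^{-7}$ and $\gamma_0=1-10^{-12}$. The theorem is therefore asymptotic in the horizon, while Example 3.1 shows the effect at a practical discount.

Informally, the mechanism is as follows. Raising the values of the inferior actions can lower $sm$. On a cycle of states, we use this to amplify the difference between antipodal values, which produces a wave of height about $\xi/\epsilon$. A learning rate damps short waves, but a wave of length about $1/(\epsilon\Lambda)$ survives. Its slope is about $\xi\Lambda$. A state that can enter the cycle sees this slope as a gain from waiting, and its greedy policy pays about $\xi\Lambda$ per step to wait forever.

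## 4 Other Soft Operators

A single negative partial derivative is enough to create the wave.

**Theorem 4.1 (Non-expansion is necessary).** *Let $F$ be a backup operator with gap $\xi$, and consider exact iteration.*

*(I) If $F$ is a non-expansion for $\|\cdot\|$, then $\limsup_k\|\ell_k\|\le\gamma\xi/(1-\gamma)$ on every MDP.*

*(II) Otherwise, there are $c_F>0$ and $\gamma_F<1$ such that for all $\gamma\in[\gamma_F,1)$ and $\eta\in[0,1]$, some MDP satisfies*

$$\limsup_{k\to\infty}\|\ell_k\|\ge\frac{c_F}{(1-\gamma)^{3/2}\sqrt{1-\eta\gamma}}$$

*for each schedule with limit $\eta$ and almost every $Q_0$.*

By Proposition 3.1, the order in (II) is exact. Thus no fixed operator in this class has a worst-case horizon exponent strictly between $1$ and $3/2$.

## 5 Conclusion and Future Work

We have determined, for discounts near 1, how far the performance bound of SM2 extends to its greedy policies. It extends when $\alpha/(\alpha+\omega)\le(1-\gamma)/2$. Under (3), it must be weakened by a factor of order $\Lambda$. The same factor is necessary for exact iteration with any backup operator that is not a non-expansion.

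Our sampled result assumes uniform sampling and a table. On-policy sampling, function approximation and realistic values of the constants remain to be studied.

## Appendix

### A.1 Runs and the upper bound

Throughout, $o(1)$ refers to $k\to\infty$ with the MDP fixed. We repeatedly use the following consequence of $\sum\eta_k=\infty$. For $\tau\in(0,1]$,

$$y_{k+1}\le(1-\tau\eta_k)y_k+\tau\eta_k(b+o(1))\quad\Longrightarrow\quad\limsup y_k\le b.\tag{4}$$

A *run* is a bounded sequence satisfying

$$Q_{k+1}=(1-\eta_k)Q_k+\eta_kY_k,\qquad Y_k=\mathcal T_FQ_k+o(1).$$

Both algorithms have bounded iterates, because $|F(q)|\le\|q\|+\xi$. So exact iteration is a run.

Sampled Q-learning can be written as $Q_{k+1}=Q_k+\eta_k(\mathcal T_FQ_k-Q_k+m_k)$, with $\eta_k=(k+1)^{-\kappa}/(n|\mathcal S|)$ and bounded martingale differences $m_k$. The series $\sum\eta_km_k$ converges almost surely. Then $Q_k+\sum_{j\ge k}\eta_jm_j$ is a run that differs from $Q_k$ by $o(1)$. None of our conclusions about runs is affected by such a difference.

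**Lemma A.1.** *Every run satisfies $\limsup\|Q_k-Q^*\|\le\gamma\xi/\epsilon$ and $\limsup\|Q_k-\mathcal T_FQ_k\|\le\gamma\xi\Lambda$.*

*Proof.* We have $0\le\mathcal TQ-\mathcal T_FQ\le\gamma\xi$. The first bound follows from this and (4).

For the second, fix $B>\gamma\xi/\epsilon$ and $\eta'\in(\eta,1]$, or $\eta'=1$ if $\eta=1$. After discarding finitely many steps, $\eta_k\le\eta'$ and

$$\|Y_k-Y_l\|\le\gamma\|Q_k-Q_l\|+\epsilon B\qquad\text{for all }k,l.$$

Put

$$y=\sqrt{\frac{\epsilon}{1-\eta'\gamma}}\le1,\qquad z_{l,k}=\prod_{j=l}^{k-1}(1-y\eta_j),\qquad\delta_l=\sup_k\|Y_k-Q_0\|\prod_{j<l}(1-\epsilon\eta_j).$$

We prove by induction on $l$ that

$$\|Y_k-Q_l\|\le B\big(1-(1-y)z_{l,k}\big)+\delta_l\qquad(k\ge l).\tag{5}$$

The case $l=0$ is immediate. Given (5) for $l$, induction on $k$ gives $\|Q_k-Q_l\|\le B(1-z_{l,k})+\delta_l$. Hence $\|Y_k-Y_l\|\le B(1-\gamma z_{l,k})+\gamma\delta_l$. With $t=\eta_l$ and $k>l$, we obtain

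$$\|Y_k-Q_{l+1}\|\le B\Big(1-z_{l+1,k}(1-yt)\big[(1-t)(1-y)+t\gamma\big]\Big)+\delta_{l+1}.$$

This gives (5) for $l+1$, because

$$(1-yt)\big[(1-t)(1-y)+t\gamma\big]-(1-y)=t\big[(1-t)y^2+\epsilon ty-\epsilon\big]\ge t\big[(1-t\gamma)y^2-\epsilon\big]\ge0.$$

Taking $k=l$ in (5) yields $\limsup\|Y_l-Q_l\|\le By$. Now let $B\to\gamma\xi/\epsilon$ and $\eta'\to\eta$. ∎

**Proof of Proposition 3.1.** Let $\pi$ be greedy for $Q$, with state-action transition matrix $P^\pi$. Then $Q-Q^\pi=(I-\gamma P^\pi)^{-1}(Q-\mathcal TQ)$. Since $\mathcal TQ\ge\mathcal T_FQ$ and $V^*(s)\le Q(s,\pi(s))+\|Q-Q^*\|$,

$$\|V^*-V^\pi\|\le\|Q-Q^*\|+\|Q-\mathcal T_FQ\|/\epsilon.$$

Apply Lemma A.1. If the run converges, its limit is a fixed point because $\sum\eta_k=\infty$, so the last term tends to zero. If $\mathcal T_F$ is a contraction, the run converges by (4). ∎

### A.2 The ring MDP

From here through A.5, assume $\epsilon\le10^{-4}$. Let $M$ be the least positive even integer such that

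$$4(1-\eta)\sin^2\frac\pi{2M}\le1.6\,\epsilon.\tag{6}$$

Then

$$M\le2+2.5\sqrt{(1-\eta)/\epsilon}\le\frac{4.5}{\epsilon\Lambda}\le\frac{4.5}{\sqrt\epsilon}.\tag{7}$$

The other parameters are a vector $r\in\mathbb R^n$ with $\max r=0$, a vector $\chi\in\{0,1\}^n$, a probability $p>0$ and a cost $D>0$. There are $4M$ states.

- In the *ring state* $i\in\mathbb Z_{2M}$, action $a$ earns $r_a$. It moves to $i+1+M$ with probability $p\chi_a$, and otherwise to $i+1$.
- In the *decision state* $z_i$, $i\in\mathbb Z_{2M}$, action 1 earns $0$ and moves to the ring state $i+1$. Every other action earns $-D$ and stays at $z_i$.

The largest reward in every state is zero, so $V^*=0$.

Given a run, choose any $V_0\in\mathbb R^{\mathcal S}$ and set $V_{k+1}=(1-\eta_k)V_k+\eta_kF(Q_k)$. The choice of $V_0$ affects $V_k$ only by $o(1)$. By (4), $Q_k=R+\gamma PV_k+o(1)$. In particular, defining

$$x_i^k=\gamma p\,\big(V_k(i+1)-V_k(i+1+M)\big),$$

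we have

$$Q_k(i,\cdot)=\gamma V_k(i+1)\mathbf 1+r-x_i^k\chi+o(1).\tag{8}$$

The vector $x^k$ belongs to $X=\{x\in\mathbb R^{\mathbb Z_{2M}}:x_{i+M}=-x_i\}$. Let $(Sx)_i=x_{i+1}$. Subtracting the recursions for $V_k$ at antipodal states gives

$$x^{k+1}=(1-\eta_k)x^k+\eta_k\big(Sh(x^k)+o(1)\big),\tag{9}$$

where the odd function

$$h(t)=\gamma t+\gamma p\big[F(r-t\chi)-F(r+t\chi)\big]$$

acts coordinatewise. Write $h'=1+\epsilon\varphi$, so that $\varphi$ is even. We use two conditions.

**(A)** For some $w>0$, $0.9\le\varphi\le1$ on $[-w,w]$. Also $2p\sup_q\chi\cdot\nabla F(q)<1$, which implies $h'>0$.

**(B)** $\varphi\le1$ everywhere, and for some $U>0$ we have $h(t)\ge t$ on $[0,U]$ and $h(t)<t$ for $t>U$.

The next lemma converts the size of $x^k$ into policy loss. Put $\Delta_k(i)=V_k(i)-V_k(i+1)$.

**Lemma A.2.** *For every run,*

$$\frac1{2M}\sum_i\Delta_k(i)^+\ge\frac{\epsilon\Lambda}{9\gamma p}\,\|x^k\|.\tag{10}$$

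*Suppose also that $\limsup_k\max_iF(r-x_i^k\chi)\le K$. Then for all large $k$, $\Delta_k(i)\ge2D+\xi+K$ implies $\ell_k(z_i)=D/\epsilon$.*

*Proof.* The sum of the positive drops around the ring is at least the range of $V_k$ on the ring, which is at least $\|x^k\|/(\gamma p)$. Now (7) gives (10).

By (8), $F(Q_k(i,\cdot))\le\gamma V_k(i+1)+K+o(1)$. Action 1 at $z_i$ gives $F(Q_k(z_i,\cdot))\ge\gamma V_k(i+1)-\xi-o(1)$. Hence $V_k(z_i)\ge V_k(i)-\xi-K-o(1)$ by (4). For $a\ne1$, it follows that

$$Q_k(z_i,a)-Q_k(z_i,1)\ge-D+\gamma(\Delta_k(i)-\xi-K)-o(1)\ge(2\gamma-1)D-o(1).$$

So for large $k$ the policy $\pi_k$ stays at $z_i$ forever, and its value there is $-D/\epsilon$. ∎

### A.3 Persistence of the wave

Let $\langle x,y\rangle=\frac1{2M}\sum_ix_iy_i$, with norm $|\cdot|$. Products of vectors are coordinatewise. Let $X_1\subseteq X$ be the plane spanned by $(\cos(\pi i/M))_i$ and $(\sin(\pi i/M))_i$. For $x\in X$, write $x=u+v$ with $u\in X_1$ and $v\perp X_1$, and define

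$$W(x)=|u|^2-|v|^2.$$

The isometry $S$ preserves this decomposition, and $\|u\|^2\le2|u|^2$.

**Lemma A.3.** *There is $\mu\in(0,1.65]$ such that the following holds for all large $k$. For every $x\in X$ and every $M$-periodic $\psi\in[0,1]^{\mathbb Z_{2M}}$, the vector $\hat x=(1-\eta_k)x+\eta_kS(x+\epsilon\psi x)$ satisfies*

$$\frac{W(\hat x)-W(x)}{\eta_k\epsilon}\ge-\mu W(x)+0.15|v|^2+2\langle\psi,u^2\rangle.\tag{11}$$

*Proof.* Put $t=\eta_k$, $L=(1-t)I+tS$ and $\mathcal E(y)=(1-t)|Sy-y|^2$. Then $|Ly|^2=|y|^2-t\mathcal E(y)$ and $\hat x=Lx+t\epsilon S(\psi x)$. Expanding,

$$\frac{W(\hat x)-W(x)}t=-\mathcal E(u)+\mathcal E(v)+2\epsilon\langle S^{-1}L(u-v),\psi x\rangle+t\epsilon^2W(\psi x).$$

We have $S^{-1}L=I+(1-t)(S^{-1}-I)$. The identity contributes $2\epsilon\langle\psi,u^2-v^2\rangle$. The other part has absolute value at most

$$2\epsilon\sqrt{\mathcal E(u)+\mathcal E(v)}\,|x|\le0.01\big(\mathcal E(u)+\mathcal E(v)\big)+100\epsilon^2|x|^2.$$

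Therefore

$$\frac{W(\hat x)-W(x)}t\ge-1.01\mathcal E(u)+0.99\mathcal E(v)+2\epsilon\langle\psi,u^2\rangle-2\epsilon|v|^2-101\epsilon^2|x|^2.$$

Let $\lambda_j=4(1-\eta)\sin^2(j\pi/2M)/\epsilon$, so that $\lambda_1\le1.6$. The space $X$ contains only odd Fourier modes. Thus $\mathcal E(u)=(\epsilon\lambda_1+o(1))|u|^2$ and $\mathcal E(v)\ge(\epsilon\lambda_3-o(1))|v|^2$. Since $101\epsilon<0.02$, for large $k$ the left side of (11) is at least

$$-\mu|u|^2+(0.99\lambda_3-2.02)|v|^2+2\langle\psi,u^2\rangle,\qquad\mu=1.01\lambda_1+0.02.$$

If $M=2$, then $v=0$ and we are done. If $M\ge4$, then $M-2$ violates (6), so

$$\lambda_3-\lambda_1=\frac{8(1-\eta)}\epsilon\cos\frac\pi M\sin^2\frac\pi M\ge\sqrt2\,\frac{4(1-\eta)}\epsilon\sin^2\frac\pi{2(M-2)}>2.26.$$

This gives $0.99\lambda_3-2.02\ge\mu+0.15$. ∎

**Lemma A.4 (Escape).** *Under (A), exact iteration satisfies $\limsup\|x^k\|\ge w$ for almost every $Q_0$.*

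*Proof.* Fix a table $Z$. Consider $Q_0=R+\gamma PV_0+Z$, where $V_0\in X$ is extended by zero to the decision states. By Fubini's theorem, it suffices to show that for each $Z$ the exceptional $V_0$ form a null subset of $X$. Since $x^0=2\gamma pSV_0$, we may work with $x^0$ instead.

With $\rho_k=\prod_{j<k}(1-\eta_j)\to0$, we have exactly $Q_k=R+\gamma PV_k+\rho_kZ$. Hence $x^{k+1}=\Phi_k(x^k)$, where

$$\Phi_k(x)_i=(1-\eta_k)x_i+\eta_kh_{k,i+1}(x_{i+1}),$$

$$h_{k,i}(t)=\gamma t+\gamma p\big[F(r-t\chi+\rho_kZ(i,\cdot))-F(r+t\chi+\rho_kZ(i+M,\cdot))\big].$$

By (A), $h'_{k,i}>0$. Because $M$ is even, the Jacobian determinant of $\Phi_k$ on $X$ is

$$(1-\eta_k)^M+\eta_k^M\prod_{i=1}^Mh'_{k,i}(x_i)>0.$$

So $\Phi_k$ is a local diffeomorphism, and preimages of null sets are null.

Let $E_l$ be the closed set of points whose orbit, started at time $l$, stays in the cube $\|x\|\le w$. It remains to show that $E_l$ is null for all large $l$. Let $y^k$ be the difference of two such orbits. Since $h'_{k,i}\to h'$ uniformly on $[-w,w]$,

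$$y^{k+1}=(1-\eta_k)y^k+\eta_kS(y^k+\epsilon\psi^ky^k)+\eta_k\,o(|y^k|),$$

where $\psi^k$ is $M$-periodic with entries in $[0.9,1]$, and the error is uniform over the orbits. For $k\ge l$ and $l$ large, Lemma A.3 gives

$$W(y^{k+1})-W(y^k)\ge0.1\,\eta_k\epsilon|y^k|^2\ge0.1\,\eta_k\epsilon W(y^k).$$

If $y^l$ were a nonzero element of $X_1$, then $W(y^k)\to\infty$, which is impossible in the cube. Thus $E_l$ meets each translate of $X_1$ in at most one point, and it is null. ∎

**Lemma A.5 (No return).** *Under (A) and (B), every run satisfies $\limsup\|x^k\|\le U$. Moreover, either $x^k\to0$, or $|x^k|\ge w/150$ for all large $k$.*

*Proof.* Let $b=\limsup\|x^k\|$. Since $h$ is odd and increasing, (9) and (4) give $b\le h(b)$. So $b\le U$.

As $h(U)=U$, we may write $h(x^k)=x^k+\epsilon\psi^kx^k+o(1)$, where

$$\psi_i^k=\max\Big\{0,\int_0^1\varphi(sx_i^k)\,ds\Big\}\in[0,1].$$

Thus (11) holds for the step from $x^k$ to $x^{k+1}$, up to an additive $o(1)$.

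We bound the right side of (11), dropping the index $k$. We have $\psi_i\ge0.9$ whenever $|x_i|\le w$. The other coordinates form a fraction at most $|x|^2/w^2$, so

$$2\langle\psi,u^2\rangle\ge1.8|u|^2\big(1-2|x|^2/w^2\big).$$

Put $\theta=w^2/10^4$ and suppose $W(x)\le\theta$.

- If $|x|\le w/10$, the right side of (11) is at least $(1.764-\mu)|u|^2+0.15|v|^2\ge|x|^2/20$.
- If $|x|>w/10$, then $W(x)\le|x|^2/100$. Using $|v|^2=(|x|^2-W(x))/2$, the right side is at least $0.075|x|^2-(\mu+0.075)W(x)\ge|x|^2/20$.

Writing $W_k=W(x^k)$, we have shown that

$$W_k\le\theta\quad\Longrightarrow\quad W_{k+1}-W_k\ge\eta_k\epsilon\big(|x^k|^2/20-o(1)\big).\tag{12}$$

Also, by (11), $W_k>\theta$ implies $W_{k+1}\ge\theta/2$ for large $k$.

Suppose first that $\limsup W_k>0$, and choose $\delta\in(0,\theta/2)$ below this limit. For large $k$, (12) shows that $W_k$ increases by at least $\eta_k\epsilon\delta/40$ whenever it lies in $[\delta,\theta]$. Hence it exceeds $\theta$ at some large time, and it stays at least $\theta/2$ from then on. This gives $|x^k|\ge\sqrt{\theta/2}>w/150$.

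Suppose instead that $\limsup W_k\le0$. Then (12) applies for all large $k$. Convexity of $|\cdot|^2$ gives $|x^{k+1}|^2\le|x^k|^2+\eta_k\epsilon(3|x^k|^2+o(1))$. Let $J_k=|x^k|^2-80W_k$, which is at most $81|x^k|^2$. Then

$$J_{k+1}\le J_k-\eta_k\epsilon\big(|x^k|^2-o(1)\big)\le(1-\eta_k\epsilon/81)J_k+o(\eta_k).$$

By (4), $\limsup J_k\le0$. Therefore $|x^k|^2=J_k+80W_k\to0$. ∎

### A.4 The lower bound for SM2

Let $F=sm$, $N=n-1$ and $\chi=(0,1,\dots,1)$. Define $G(t)=-F(-t\chi)$ and $\sigma=-G'$. Note that $G(0)=0$ and $G\ge0$ on $[0,\infty)$. The next lemma is what makes the constants independent of $n$, $\alpha$ and $\omega$.

**Lemma A.6.** *There is $t_*>0$ such that $\sigma\le0$ on $(-\infty,t_*]$ and $\sigma$ is positive and log-concave on $(t_*,\infty)$. Let $\bar\sigma=\max\sigma$ and $[d-w,d+w]=\{\sigma\ge0.95\bar\sigma\}$. Then*

$$\bar\sigma\ge\frac\alpha{36\beta},\qquad w\bar\sigma\ge\frac\xi{120},\qquad d\le\frac{9\log n}\alpha.$$

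*Proof.* Put $g(t)=(1-e^{-\omega t})/\omega$, with $g(t)=t$ if $\omega=0$. Differentiation gives

$$\sigma(t)=\frac{Ne^{\beta t}\,b(t)}{(N+e^{\alpha t})(N+e^{\beta t})},\qquad b(t)=\alpha g(t)-e^{-\omega t}-Ne^{-\beta t}.$$

The function $b$ is concave, strictly increasing and eventually positive, with $b(0)=-n$. Let $t_*$ be its zero. The denominator is log-convex, which proves the first assertion. Both $G$ and $\sigma$ tend to zero at $+\infty$.

By (1), $G(t)$ is the average of $tN/(N+e^{\lambda t})$ over $\lambda\in[\alpha,\beta]$. Hence $G(\xi)\ge\xi N/(N+n)\ge\xi/3$. For $t\ge0$ we have $\beta g(t)\le1+\alpha t$, and therefore

$$\max\{G(t),\sigma(t)/\alpha\}\le Ne^{-\alpha t}g(t)\le N(1+\alpha t)e^{-\alpha t}/\beta.\tag{13}$$

At $t_1=6(\log n)/\alpha$, this gives $G(t_1)\le\xi/6$. The mean value theorem on $[\xi,t_1]$ yields $\bar\sigma\ge\xi/(6t_1)=\alpha/(36\beta)$. For $t\ge9(\log n)/\alpha$, (13) gives $\sigma(t)\le0.015\,\alpha/\beta<0.95\bar\sigma$. This bounds $d$.

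Finally, let $s_0=-\log0.95$. By log-concavity, $\{\sigma\ge e^{-s}\bar\sigma\}$ has length at most $2w\max\{1,s/s_0\}$. Thus

$$\frac\xi3\le G(t_*)=\int_{t_*}^\infty\sigma\le2w\bar\sigma\int_0^\infty\max\{1,s/s_0\}e^{-s}\,ds=2w\bar\sigma\Big(1+\frac{0.95}{s_0}\Big)\le40\,w\bar\sigma.\qquad∎$$

For the sampled case we use the following published result.

**Theorem (Pemantle 1990, Theorem 1).** *Let $q_{k+1}=q_k+\eta_k(f(q_k)+m_k)$ in a Euclidean space, where $f$ is $C^2$ and $\eta_k$ lies between positive constant multiples of $k^{-\kappa}$, with $\kappa\in(1/2,1]$. Let the $m_k$ be uniformly bounded martingale differences. Suppose that $\mathbb E[(m_k\cdot e)^+\mid\mathcal F_k]$ is bounded below by a positive constant, uniformly in $k$ and in unit vectors $e$. If $f(\bar q)=0$ and the Jacobian of $f$ at $\bar q$ has an eigenvalue with positive real part, then $\Pr(q_k\to\bar q)=0$.*

**Proof of Theorem 3.1.** Take $c=5\cdot10^{-7}$ and $\epsilon\le10^{-12}$, so that $\Lambda\ge10^6$. Use the ring MDP with $r=-d\chi$ and $\gamma p=\epsilon/\bar\sigma$. By (3) and Lemma A.6, $p\le0.37$. The bounds on the size and the rewards follow from (7) and Lemma A.6.

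*Step 1: conditions (A) and (B).* Here $h(t)=\gamma t+\gamma p[G(d-t)-G(d+t)]$, so

$$\varphi(t)=\frac{\sigma(d+t)+\sigma(d-t)}{\bar\sigma}-1.$$

Thus $\varphi\le1$ everywhere and $\varphi\ge0.9$ on $[-w,w]$. By (2), $\chi\cdot\nabla F=1-\partial_1F\le1+e^{-2}$. This proves (A).

On $[w,d-t_*]$ the function $\varphi$ is nonincreasing, since $d+t$ and $d-t$ both move away from the peak of $\sigma$. For $t\ge d-t_*$ it is at most $-0.05$. Hence $h(t)-t=\epsilon\int_0^t\varphi$ is first positive and then negative on $(0,\infty)$, which proves (B). Moreover $h(d)=\gamma d-\gamma pG(2d)<d$, so $U<d$.

*Step 2: $x^k$ does not tend to zero.* In case (I), this is Lemma A.4.

In case (II), the ring is closed under transitions. Its entries of $Q_k$ therefore follow a stochastic approximation with the smooth field $f(Q)=\mathcal T_FQ-Q$. If $x^k\to0$, then (8) and (4) give $V_k(i)\to F(r)/\epsilon$. The ring entries then converge to the zero $\bar Q$ of $f$ given by $\bar Q(i,\cdot)=r+\gamma F(r)\mathbf 1/\epsilon$.

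Let $\phi(j)=e^{\mathrm i\pi j/M}$. At a constant vector, the derivative of $V\mapsto F(R+\gamma PV)$ sends $\phi$ to $h'(0)S\phi$. So $P\phi\neq0$ is an eigenvector of the Jacobian of $f$ at $\bar Q$, with eigenvalue $h'(0)e^{\mathrm i\pi/M}-1$. By (6) with $\eta=0$, its real part is at least

$$(1+0.9\epsilon)(1-0.8\epsilon)-1>0.$$

For a unit vector $e$ on the ring entries, averaging first over the sign $\zeta$ gives $\mathbb E[|m_k\cdot e|\mid\mathcal F_k]\ge\nu\sum_{s,a}|e_{s,a}|\ge\nu$. Since $m_k\cdot e$ has conditional mean zero, its positive part has conditional mean at least $\nu/2$. Pemantle's theorem now gives $\Pr(x^k\to0)=0$.

In both cases, Lemma A.5 yields

$$w/150\le\|x^k\|<d\qquad\text{for all large }k.\tag{14}$$

*Step 3: nonconvergence.* If $Q_k$ converged, so would $x^k$, and by (9) its limit would satisfy $x_i=h(x_{i+1})$ for all $i$. Since $h$ preserves signs and $x_{i+M}=-x_i$, the limit would be zero. This contradicts (14).

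*Step 4: the loss.* By (14), $F(r-x_i^k\chi)=-G(d+x_i^k)\le0$ for large $k$. So Lemma A.2 applies with $K=0$. Put $D_0=10^{-6}\xi\Lambda\ge\max\{D,\xi\}$. For large $k$, (10), (14) and Lemma A.6 give

$$\frac1{2M}\sum_i\Delta_k(i)^+\ge\frac{w\bar\sigma\Lambda}{1350}\ge6D_0.\tag{15}$$

We also bound each drop from above. By (8),

$$Q_k(i-1,1)=\gamma V_k(i)+o(1),\qquad\mathcal T_FQ_k(i-1,1)\le\gamma^2V_k(i+1)+o(1).$$

The residual bound of Lemma A.1 therefore gives $V_k(i)-\gamma V_k(i+1)\le\xi\Lambda+o(1)$. Its value bound, with $Q^*(i,1)=0$, gives $-\epsilon V_k(i+1)\le\xi+o(1)$. Adding the two, $\Delta_k(i)\le3\xi\Lambda$ for large $k$.

Together with (15), this shows that at least a fraction $10^{-6}$ of the indices $i$ satisfy $\Delta_k(i)\ge3D_0\ge2D+\xi$. For each of them, $\ell_k(z_i)=D/\epsilon$ by Lemma A.2. Decision states make up half of all states, which completes the proof. ∎

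### A.5 General operators

**Proof of Theorem 4.1.** Part (I) follows from Proposition 3.1.

For (II), recall that the partial derivatives of $F$ sum to one. If they were all nonnegative everywhere, $F$ would be a non-expansion. So there are $r$ and $j$ with $\partial_jF(r)=-s<0$. After shifting $r$, we may assume $\max r=0$.

Use the ring MDP with this $r$, with $\chi$ the $j$-th unit vector, and with $\gamma p=0.975\,\epsilon/s$. Then

$$\varphi(t)=-1-\frac{0.975}s\big[\partial_jF(r-t\chi)+\partial_jF(r+t\chi)\big]$$

does not depend on $\gamma$ or $\eta$, and $\varphi(0)=0.95$. For small $\epsilon$ we therefore have $p\le1$, and (A) holds with a constant $w$ depending only on $F$. Set $D=ws\Lambda/54$.

Since $V^*=0$, Lemma A.1 and (4) give $\limsup\|V_k\|\le\gamma\xi/\epsilon+\xi=\xi/\epsilon$. Hence $\limsup\|x^k\|\le2\xi/s$. As $F(r-t\chi)\le|t|$, Lemma A.2 applies with $K=2\xi/s$. For small $\epsilon$ we have $D\ge\xi+K$, uniformly in $\eta$, because $\Lambda\ge\epsilon^{-1/2}$.

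By Lemma A.4, for almost every $Q_0$ there are infinitely many $k$ with $\|x^k\|\ge w/2$. At these times, (10) provides an $i$ with

$$\Delta_k(i)\ge ws\Lambda/18=3D\ge2D+\xi+K.$$

Thus $\limsup\|\ell_k\|\ge D/\epsilon$, which is (II) with $c_F=ws/54$. ∎

### A.6 Verification of Example 3.1

Put $v_k=sm(Q_k)$ and

$$f(t)=sm(\gamma t,-1)=\gamma t-G(1+\gamma t),\qquad G(t)=\frac15\log\frac{1+e^{-10t}}{1+e^{-15t}}.$$

Then $v_{k+1}(A)=f(v_k(B)-1)$ and $v_{k+1}(B)-1=f(v_k(A))$. So $v_k(A)$ equals the iterate $f^k(0)$ for even $k$, and $f^k(-1)$ for odd $k$.

The interval $[-0.01,0]$ is invariant under $f$, because $0\le G(t)\le e^{-9.9}/5<10^{-4}$ for $t\ge0.99$. The interval $[-1,-0.96]$ is also invariant, because on it (2) gives

$$-1\le f\le sm(-0.95,-1)=-0.95-G(0.05)<-0.967.$$

For even $k\ge2$, it follows that $Q_k(C,1)=\gamma v_{k-1}(A)\le-0.9504$. On the other hand,

$$v_{k-1}(C)\ge\gamma v_{k-2}(A)-\frac{\log2}{15}\ge-0.057,$$

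so $Q_k(C,2)\ge-0.947$. The greedy policy therefore stays at $C$ and has value $-89$ there, whereas $V^*(C)=0$. ∎
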